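# Comma Selection Crosses Tame Systems of Cliffs at Almost Full Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the runtime of the $(1,\lambda)$ ES with Gaussian mutations in $\mathbb R^n$, for every constant $\lambda\ge2$ and large $n$. The objective arises from a function $g$ with Lipschitz gradient: walls cut the space into cells, and each cell applies its own strictly increasing transformation to $g$. The jumps are arbitrary, and the walls may intersect. We require the walls to be *tame*. Roughly, boundedly many are close to any point, and each is nearly flat or sufficiently transversal to the direction of descent.

For linear $g$ and a fixed number of flat walls, we show that only a vanishing fraction of the steps is affected. For general $g$, this yields the usual $O(n/G^2)$ bound for reaching gradient norm $G$ with a suitable fixed mutation strength. If $g$ is SPHERE and the mutation strength is below a sharp threshold, we determine the runtime up to a factor $1\pm\varepsilon$. It is the same as without walls, even across $\Theta(n)$ sufficiently separated cliffs.

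Finally, for strongly convex $g$ of bounded condition number, we prove linear convergence across tame walls under success-based adaptation with suitable parameters and initial mutation strength.

## 1 Introduction

A standard argument for comma selection is that it lets an evolution strategy (ES) leave local optima. In $\mathbb R^n$ this has been examined on the function
$$\mathrm{CLIFF}_n^\Delta(x):=|x|+\Delta\cdot\mathbb 1_{\{|x|<1-\Delta\}},\qquad 0<\Delta\le0.3,$$
of Jägersküpper and Witt (2005), which can trap elitist ESs (Jägersküpper, 2005). Theorem 6 of Jägersküpper and Storch (2006) concerns the $(1,\lambda)$ ES with a fixed mutation strength $\sigma=\Theta(1/n)$. It states that, for a sufficiently large constant $\lambda$, the distance from the optimum drops from $[1.2,1.3]$ to $0.6$ in $O(n)$ steps with overwhelming probability. The proof is given as an outline, and an extension to the 1/5-rule is announced.

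Comma selection has since been studied closely on bit strings (cf. Hevia Fajardo and Sudholt (2021) and Doerr (2022)). In $\mathbb R^n$, the (1+1) ES is now understood on strongly convex functions (Morinaga et al., 2022) and on smooth nonconvex ones (He, 2026). Glasmachers (2020) admits discontinuities, but studies convergence of the (1+1) ES to critical points. For non-elitist ESs, Touré et al. (2023) treat scaling-invariant functions, and Gissler (2026) proves linear convergence from a start near a nondegenerate local minimum. These results on $\mathbb R^n$ do not bound the time to pass through local optima, and we know of no later strengthening of the theorem on CLIFF.

Here we strengthen it in three ways. Firstly, the single spherical cliff becomes a tame system of walls, and SPHERE becomes any function with Lipschitz gradient that is bounded below (Theorem 7). Secondly, on CLIFF we cover every constant $\lambda\ge2$ and obtain the leading constant of the runtime, the exact threshold for $\sigma$, and failure probability $e^{-\Omega(n)}$ (Corollary 8 and Proposition 9). Thirdly, a suitably tuned 1/5-rule gives linear convergence for $\lambda\ge3$, even if each halving of the distance crosses $\Theta(n)$ well-separated concentric cliffs (Theorem 10). The tolerance $\delta$ in the tameness condition comes from a compactness argument and is not explicit.

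On CLIFF, the drift carries the search away from the wall once it has been crossed. A general wall may be parallel to the drift, so that the search keeps returning to it, and several walls may form a corner. The main work is to show that neither situation holds the search for a constant fraction of the time.

## 2 The Flat Scenario

In step $t=1,2,\dots$ the $(1,\lambda)$ ES creates the mutants $x_{t-1}+\sigma z_{t,i}$, $1\le i\le\lambda$, where the $z_{t,i}$ are independent standard normal vectors. The mutant of smallest value becomes $x_t$, with ties broken by index. We write $z_t$ for the selected vector.

Let $c_\lambda$ be the expected maximum of $\lambda$ independent standard normal variables. Thus $c_2=1/\sqrt\pi$, $c_3=3/(2\sqrt\pi)$, and $c_\lambda\to\infty$. Throughout, $\lambda\ge2$ and $\gamma\in(0,c_\lambda)$ are constants.

In this section $\sigma=1$, and the search point is called $w_t$. The walls are hyperplanes that may move; their motion will represent curvature in Section 3. A *flat scenario with $k$ walls* consists of a starting point $w_0$, unit vectors $u,\nu_1,\dots,\nu_k$, strictly increasing functions $h_{t,\pi}:\mathbb R\to\mathbb R$ for $t\ge1$ and $\pi\in\{0,1\}^k$, and deterministic offsets $b_j(t)$ with
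$$|b_j(t)-b_j(t-1)|\le\gamma\,|\langle\nu_j,u\rangle|.\tag{1}$$
The *pattern* of $w$ at time $t$ is the vector $\pi$ whose $j$th bit tells whether $\langle\nu_j,w\rangle+b_j(t)\ge0$. In step $t$, a mutant $w$ with pattern $\pi$ has the value $h_{t,\pi}(-\langle u,w\rangle)$.

Step $t$ is *disturbed* if the pattern of some mutant differs from the parent's pattern at time $t-1$. We measure closeness to the walls by
$$y_{j,t}:=\langle\nu_j,w_t\rangle+b_j(t),\qquad p_t:=\sum_{j=1}^k e^{-|y_{j,t}|},\qquad S_T:=\sum_{t=0}^{T-1}p_t .$$

To *delete* a wall means to freeze its bit at the current value, keeping the vectors $z_{t,i}$. This gives a flat scenario with one wall fewer. Without walls, the mutant that is farthest in direction $u$ is selected, so the selected vector has mean $c_\lambda u$. Note also that, given the first $t$ steps, the rest of a run is again a flat scenario.

The next two facts are proved in the appendix.

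**Proposition 1.** *There is $C=C(\lambda,k)$ such that the following holds in every flat scenario with at most $k$ walls, conditionally on the first $t$ steps. Step $t+1$ is disturbed with probability at most $Cp_t$. If $z'$ is the vector selected in this step after deleting a nonempty set $J$ of walls, then for every vector $v$*
$$|\mathbb E\langle v,z_{t+1}-z'\rangle|\le C|v|\max_{j\in J}e^{-2|y_{j,t}|}.$$
*In particular, $|\mathbb E\langle v,z_{t+1}\rangle-c_\lambda\langle v,u\rangle|\le C|v|p_t$.*

**Lemma 2.** *Consider $M$ steps of a flat scenario with $k$ walls, and let $\zeta>0$. Outside an event of probability at most $(\lambda k+2\lambda^24^k)M\zeta$, the following holds. If, at each evaluation of a mutant $w$, the numbers $-\langle u,w\rangle$ and $\langle\nu_j,w\rangle+b_j(t)$ are changed arbitrarily by at most $\zeta$, then all patterns and selections stay the same.*

We now show that little time is spent near the walls. Random walks perturbed on a single hyperplane have been studied before (cf. Bogdanskii et al. (2021)), but we need a bound that is uniform over all arrangements.

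The proof borrows three ideas. Leaving a wall by a short run of lucky steps comes from Jägersküpper and Storch (2006). The two potential functions are of the types used by Hajek (1982) and Lamperti (1963). The induction resembles the face-by-face analysis of walks in orthants by Fayolle et al. (1995).

**Theorem 3.** *Let $U_k(T)$ be the supremum of $\mathbb E[S_T]$ over all dimensions and all flat scenarios with at most $k$ walls. For every fixed $k$, we have $U_k(T)=o(T)$ as $T\to\infty$. Hence, uniformly over these scenarios, the expected number of disturbed steps among the first $T$ is $o(T)$.*

*Proof.* We use induction on $k$, starting from $U_0=0$. Assume the claim for $k-1$.

*1) A distant wall can be ignored.* We claim that for every $\eta>0$ there are $M$ and $R\ge1$ such that
$$\max_j|y_{j,0}|\ge R\quad\Longrightarrow\quad\mathbb E[S_M]\le\eta M.\tag{2}$$
Choose $M$ with $U_{k-1}(M)\le\eta M/2$, and put $D_j:=\sum_{t\le M}(\gamma+\max_i|\langle\nu_j,z_{t,i}\rangle|)$. The law of $D_j$ does not depend on the scenario. If $|y_{j,0}|\ge R$ and $D_j<R/2$, then deleting wall $j$ does not change the first $M$ steps, and $|y_{j,t}|\ge R/2$ throughout. Thus
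$$\mathbb E[S_M]\le\eta M/2+Me^{-R/2}+kM\,\mathbb P\{D_j\ge R/2\},$$
and (2) holds for large $R$.

Divide the run into blocks of $M$ steps. Call a block *central* if $\max_j|y_{j,t}|<R$ at its start. By (2), a non-central block contributes at most $\eta M$ to $S_T$ in conditional expectation. A central block contributes at most $kM$.

Now fix the tuple $\boldsymbol\nu=(u,\nu_1,\dots,\nu_k)$ and $\eta_0>0$. Let $U_{\boldsymbol\nu}(T)$ be the supremum of $\mathbb E[S_T]$ over the scenarios with this tuple. Parts 2 and 3 show
$$U_{\boldsymbol\nu}(T)\le\eta_0T+o(T).\tag{3}$$
It suffices that, for some $\eta\le\eta_0$, the expected number of central blocks among the first $m$ is $o(m)$. In these two parts, constants may depend on $\boldsymbol\nu$ and $\eta_0$, but not on the rest of the scenario.

*2) Some wall is not parallel to $u$.* Say $\omega:=|\langle\nu_1,u\rangle|>0$, and let $Y_t:=\operatorname{sign}(\langle\nu_1,u\rangle)\,y_{1,t}$. By (1) and Proposition 1, the one-step drift of $Y_t$ is at least $(c_\lambda-\gamma)\omega-Cp_t$. Choose $\eta\le\eta_0$ with $C\eta\le(c_\lambda-\gamma)\omega/2$, and take $M,R$ from (2).

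If a block starts with $Y\ge R$, its increment $\xi$ has mean at least $M(c_\lambda-\gamma)\omega/2$. Moreover, $|\xi|$ is bounded by a copy of $D_1$, so
$$e^{-\beta\xi}\le1-\beta\xi+\beta^2D_1^2e^{D_1}\qquad(0<\beta\le1).$$
Hence $\mathbb E[e^{-\beta\xi}]\le1$ for a small constant $\beta$. It follows that
$$F:=\max\{0,\,1-e^{-\beta(Y-R)}\}$$
has nonnegative drift over such a block. The same holds for blocks starting with $Y<R$, where $F=0$.

A central block starts with $|Y|<R$. With probability bounded away from zero, every mutant in it increases $Y$ by at least $2R+1$. The block then ends with $Y\ge R+1$, whichever mutants are selected. So the drift of $F$ over a central block is at least a constant $c_0>0$. Since $0\le F\le1$, the expected total number of central blocks is at most $1/c_0$.

*3) All walls are parallel to $u$.* Now all $\langle\nu_j,u\rangle$ vanish, and the offsets are constant by (1). Take $M_0,R_0$ from (2) for $\eta_0$. If $\max_j|\langle\nu_j,w\rangle+b_j|\ge R_0$ for all $w$, then $\mathbb E[S_T]\le\eta_0T+kM_0$. Otherwise we translate the space so that $|b_j|<R_0$ for all $j$.

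Let $\Pi_J$ be the orthogonal projection onto the span of $\{\nu_j:j\in J\}$, and let $\Pi:=\Pi_{\{1,\dots,k\}}$. By equivalence of norms there is $\Gamma\ge1$ with
$$|\Pi_Jw|\le\Gamma\max_{j\in J}|\langle\nu_j,w\rangle|$$
for all $w$ and all nonempty $J$. We study $X_t:=|\Pi w_t|^2$. The key estimate is that, given the first $t$ steps,
$$|\mathbb E\langle\Pi w_t,z_{t+1}\rangle|\le C_1p_t,\tag{4}$$
where the constant $C_1$ does not grow with $|\Pi w_t|$.

To prove (4), number the walls so that $|y_{1,t}|\le\dots\le|y_{k,t}|$. Write
$$\Pi w_t=\sum_{j=1}^kv_j,\qquad v_j:=(\Pi_{\{1,\dots,j\}}-\Pi_{\{1,\dots,j-1\}})w_t .$$
Then $|v_j|\le\Gamma(|y_{j,t}|+R_0)$. After deleting the walls $j,\dots,k$, selection depends only on the components of the mutations along $u,\nu_1,\dots,\nu_{j-1}$. All these vectors are orthogonal to $v_j$, so the selected vector $z'$ satisfies $\mathbb E\langle v_j,z'\rangle=0$. Proposition 1 gives
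$$|\mathbb E\langle v_j,z_{t+1}\rangle|\le C\Gamma(|y_{j,t}|+R_0)e^{-2|y_{j,t}|}\le C\Gamma(1+R_0)e^{-|y_{j,t}|}.$$
Summing over $j$ proves (4).

Put $m_0:=\mathbb E[\min_i\langle\nu_1,z_{1,i}\rangle^2]>0$. Since $m_0\le\mathbb E|\Pi z_{t+1}|^2\le\lambda k$, the one-step drift of $X_t$ lies between $m_0-2C_1p_t$ and $C_2:=(\lambda+2C_1)k$.

Choose $\eta:=\min\{\eta_0,m_0/(4C_1)\}$, take $M,R$ from (2), and put $Q:=\Gamma^2(R+R_0)^2$. Every central block starts with $X\le Q$. Therefore, if a block starts with $X>Q$, its increment $\xi$ satisfies $\mathbb E[\xi]\ge m_0M/2$. Also $\mathbb E[\xi^2]\le C_3X$ for a constant $C_3$, because the projected displacement in a block has a bounded fourth moment.

For $0<\beta<1$ and $x\ge-1$ we have $(1+x)^\beta\ge1+\beta x-(1-\beta)x^2$. This follows by multiplying $(1+x)^{\beta-1}\ge1-(1-\beta)x$ by $1+x$. Hence, for a constant $\beta<1$ close enough to $1$,
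$$\mathbb E[(X+\xi)^\beta]\ge X^\beta+X^{\beta-1}\bigl(\beta m_0M/2-(1-\beta)C_3\bigr)\ge X^\beta .$$
So $F:=\max\{0,X^\beta-Q^\beta\}$ has nonnegative drift over every block.

In a central block, with probability bounded away from zero, all mutations satisfy $\langle\nu_1,z_{t,i}\rangle\ge3\sqrt Q$. The block then ends with $X\ge4Q$. Thus the drift of $F$ over a central block is at least a constant $c_0>0$.

Condition on the run up to the start of the first central block, if there is one. By Jensen's inequality, the expected value of $F$ after $m$ further blocks is at most $(Q+C_2mM)^\beta$. The expected number of central blocks among these is therefore at most $(Q+C_2mM)^\beta/c_0=o(m)$. This completes the proof of (3).

*4) Uniformity in the directions.* Only the projection onto the span of $\boldsymbol\nu$ matters. We may thus assume $n=k+1$ and, after a translation, $w_0=0$. The tuples $\boldsymbol\nu$ then form a compact set.

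Fix $\eta_0>0$. By (3), each $\boldsymbol\nu$ has an $M$ with $U_{\boldsymbol\nu}(M)\le2\eta_0M$. Consider a scenario whose tuple $\boldsymbol\nu'$ is within distance $\varepsilon$ of $\boldsymbol\nu$ in each component. Replace $\boldsymbol\nu'$ by $\boldsymbol\nu$, and clip the increments of the offsets so that (1) holds. Each increment changes by at most $2\gamma\varepsilon$.

During the first $M$ steps, the numbers in Lemma 2 thus change by at most $\varepsilon W$, where $W:=2\gamma M+\sum_{t\le M,\,i}|z_{t,i}|$. Consequently,
$$U_{\boldsymbol\nu'}(M)\le U_{\boldsymbol\nu}(M)+kM\bigl(\zeta+(\lambda k+2\lambda^24^k)M\zeta+\mathbb P\{\varepsilon W>\zeta\}\bigr).$$
Choosing first $\zeta$ and then $\varepsilon$ small gives $U_{\boldsymbol\nu'}(M)\le3\eta_0M$ on a neighborhood of $\boldsymbol\nu$. Splitting into blocks yields $U_{\boldsymbol\nu'}(T)\le3\eta_0T+kM$ there.

Finitely many such neighborhoods cover all tuples, so $\limsup_TU_k(T)/T\le3\eta_0$. As $\eta_0$ was arbitrary, the induction is complete. The claim on disturbed steps follows from Proposition 1. $\square$

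## 3 Extension to Smooth Functions and Curved Cliffs

Let $g:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient, $L>0$. The *walls* are now the zero sets of finitely many non-constant functions $\psi_j$ with $L_j$-Lipschitz gradients. The pattern of $x$ is $\pi(x):=(\mathbb 1_{\{\psi_j(x)\ge0\}})_j$, and the ES minimizes
$$f(x):=h_{\pi(x)}(g(x)),$$
where the $h_\pi:\mathbb R\to\mathbb R$ are arbitrary strictly increasing functions. As before, a step is disturbed if some mutant's pattern differs from the parent's.

The ES sees only $f$, whereas we measure progress in $g$. For CLIFF, take $g(x)=\mathrm{SPHERE}(x)=|x|^2$ with $L=2$, and the single wall $\psi=g-(1-\Delta)^2$.

All these objects, including the number of walls, may depend on $n$. From now on $n$ is sufficiently large. How large, and the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the quantities declared constant. In particular, they never depend on the heights of the jumps.

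For a mutation strength $\sigma$, put $u:=-\nabla g/|\nabla g|$, $\nu_j:=\nabla\psi_j/|\nabla\psi_j|$, and
$$\theta(x):=\frac{\sigma nL}{2|\nabla g(x)|},\qquad\theta_j(x):=\frac{\sigma nL_j}{2|\nabla\psi_j(x)|},\qquad d_j(x):=\frac{|\psi_j(x)|}{\sigma|\nabla\psi_j(x)|+\sigma^2nL_j}.$$
Where $\nabla g=0$, let $\theta=\infty$ and let $u$ be a fixed unit vector. Here $\theta$ is a normalized mutation strength, $\theta_j$ is a normalized curvature of wall $j$, and $d_j$ measures the distance from that wall in steps.

We call $f$ *$(k,\gamma,\delta)$-tame for $\sigma$* if at every $x$ with $\theta(x)\le\gamma$:

- **(T1)** $\sum_je^{-\delta d_j(x)}\le k$;
- **(T2)** every wall with $d_j(x)\le1/\delta$ satisfies $\nabla\psi_j(x)\ne0$ and $\theta_j(x)\le\delta+\gamma|\langle\nu_j(x),u(x)\rangle|$.

Both conditions become stronger as $\delta$ decreases. The following examples are verified in the appendix. Their relative positions and angles are unrestricted.

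**Proposition 4.** *For every constant $\delta\in(0,1]$ there is a constant $K$ such that $f$ is $(k,\gamma,\delta)$-tame for $\sigma$ whenever its walls split into groups of the following kinds, of total weight at most $k$:*

- *(a) Weight 1: one hyperplane ($\psi_j$ affine) or one level set of $g$ ($\psi_j=g-\mathrm{const}$).*
- *(b) Weight 1: one wall with $|\psi_j|+|\nabla\psi_j|\ge1$ everywhere, provided that $\sigma\le\delta/(n\max\{1,L_j\})$.*
- *(c) Weight 4: any number of parallel hyperplanes or, if $g=\mathrm{SPHERE}$, of spheres around the origin, at mutual distances at least $K\sigma$.*
- *(d) Weight 5: if $g=\mathrm{SPHERE}$, up to $e^{\sqrt n}$ spheres around the origin whose radii differ pairwise by a factor of at least $1+K/n$.*

Note that (a) and (d) do not restrict $\sigma$.

Over a constant number of steps, a tame function looks like a flat scenario. Gissler (2026) also couples an ES with a local model, in that case a quadratic one near a minimum.

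**Lemma 5.** *For all constants $k$ and $\eta>0$ there are constants $M$ and $\delta\in(0,1]$ with the following property. If $f$ is $(k,\gamma,\delta)$-tame for $\sigma$ and $\theta(x_0)\le\gamma$, then the expected number of disturbed steps among the first $M$ is at most $\eta M$.*

*Proof.* All of $u,\nu_j,\theta_j,d_j$ are evaluated at $x_0$. Call wall $j$ *near* if $d_j\le1/\delta$, and *far* otherwise. By (T1), at most $3k$ walls are near.

By Theorem 3, choose $M$ such that every flat scenario with at most $3k$ walls has at most $\eta M/2$ disturbed steps among the first $M$, in expectation. Then choose $\zeta$ such that the exceptional event of Lemma 2 has probability at most $\eta/6$.

Every mutant in step $t\le M$ equals $x_0+\sigma w$ for a *path sum* $w=z_{1,i_1}+\dots+z_{t,i_t}$. There are at most $M\lambda^M$ path sums, and one of length $t$ has law $\mathcal N(0,tI)$.

For a fixed path sum, the bit of a far wall $j$ differs from its initial value with probability at most $4e^{-d_j/(2M)}$ (see appendix). If $\delta\le1/(4M)$, then (T1) gives
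$$\sum_{j\text{ far}}e^{-d_j/(2M)}\le k\,e^{-1/(4M\delta)}.$$
So we can choose $\delta\le\zeta/(2M)$ such that, with probability at least $1-\eta/6$, no path sum changes a far bit.

For a near wall, put $b_j(0):=\psi_j(x_0)/(\sigma|\nabla\psi_j(x_0)|)$ and define $\varphi_j$ by
$$\frac{\psi_j(x_0+\sigma w)}{\sigma|\nabla\psi_j(x_0)|}=\langle\nu_j,w\rangle+b_j(0)+\varphi_j(w).$$
Let $m_j(t)$ be the mean of $\varphi_j(w)$ for $w\sim\mathcal N(0,tI)$, so that $m_j(0)=0$. The appendix shows
$$|m_j(t)-m_j(t-1)|\le\theta_j,\qquad\operatorname{Var}\varphi_j(w)\le4\theta_j^2t^2/n.\tag{5}$$
Define the increments of $b_j$ by clipping those of $m_j$ to the range allowed by (1). By (T2), we have $|b_j(t)-b_j(0)-m_j(t)|\le\delta M\le\zeta/2$ for $t\le M$.

Likewise, write
$$g(x_0+\sigma w)=g(x_0)+\sigma|\nabla g(x_0)|\bigl(-\langle u,w\rangle+\varphi(w)\bigr).$$
Let $m(t)$ be the mean of $\varphi(w)$. Its variance is at most $4\gamma^2t^2/n$. Complete a flat scenario on the near walls by setting $w_0:=0$ and
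$$h_{t,\pi}(v):=h_{\bar\pi}\bigl(g(x_0)+\sigma|\nabla g(x_0)|\,(v+m(t))\bigr),$$
where $\bar\pi$ extends $\pi$ by the initial far bits.

Since $\theta_j\le1+\gamma$, Chebyshev's inequality shows that, with probability $1-O(1/n)\ge1-\eta/6$, the function $\varphi$ and all $\varphi_j$ are within $\zeta/2$ of their means at all path sums. If also no far bit changes, the true run is a perturbation of the flat one as in Lemma 2.

Altogether, both runs have the same disturbed steps with probability at least $1-\eta/2$. The expected number of these steps in the true run is thus at most $\eta M/2+\eta M/2$. $\square$

Next we pass to a linear number of steps. Let $\rho\in[-1,1]$ be such that for all $x,w$
$$\rho L|w|^2/2\le g(x+w)-g(x)-\langle\nabla g(x),w\rangle\le L|w|^2/2.\tag{6}$$
One can always take $\rho=-1$, and SPHERE allows $\rho=1$. A mutant is *successful* if its $f$-value is smaller than its parent's. Let $\Phi$ be the standard normal distribution function.

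**Lemma 6.** *For all constants $k$ and $\eta\in(0,1)$ there are $\delta,\alpha_0>0$ such that the following holds for every constant $\alpha\in(0,\alpha_0]$. Let $f$ be $(k,\gamma,\delta)$-tame for $\sigma$, let $\theta:=\theta(x_0)\le(1-\eta)\gamma$, and put $G_0:=|\nabla g(x_0)|$. With probability $1-e^{-\Omega(n)}$, the phase of the first $\tau:=\lceil\alpha n\rceil$ steps is* good*, meaning that*

- *(i) $\bigl||\nabla g(x_t)|-G_0\bigr|\le\eta G_0$ for all $t\le\tau$;*
- *(ii) $c_\lambda-\theta-\eta\le\dfrac{g(x_0)-g(x_\tau)}{\tau\sigma G_0}\le c_\lambda-\rho\theta+\eta$;*
- *(iii) the fraction of successful mutants lies in $[\Phi(-\theta)-\eta,\ \Phi(-\rho\theta)+\eta]$.*

*Proof.* Let $\varepsilon\le\eta/2$ be a small constant. In this proof, $O(\cdot)$ hides factors depending only on $\lambda$. Take $M,\delta$ from Lemma 5 with $\varepsilon$ in place of $\eta$. Choose $\alpha_0$ with $\alpha_0\ln\lambda\le1/2$ and $5\gamma\sqrt{\alpha_0}\le\varepsilon$.

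The variables $N_{t,i}:=\langle u(x_{t-1}),z_{t,i}\rangle$ are independent and standard normal. Put $N_t^*:=\max_iN_{t,i}$ and $A_t:=\max_i|N_{t,i}|$. Each of the following statements holds with probability $1-e^{-\Omega(n)}$.

1) All path sums of length at most $\tau$ have norm at most $2\sqrt{\tau n}$. Indeed, there are at most $\tau\lambda^\tau$ of them, and $\mathbb P\{\chi_n^2\ge4n\}\le(4e^{-3})^{n/2}\le e^{-0.8n}$. Consequently,
$$|\nabla g(x_t)-\nabla g(x_0)|\le2L\sigma\sqrt{\tau n}=4\theta G_0\sqrt{\tau/n}\le\varepsilon G_0 .$$
This gives (i), as well as $\theta(x_t)\le\gamma$ and $\theta(x_t)=\theta+O(\varepsilon)$.

2) At most $3\varepsilon\tau$ steps are disturbed. To see this, count the disturbed steps in each block of $M$ steps, but count zero if the block starts at a point $x$ with $\theta(x)>\gamma$. These counts lie in $[0,M]$ and have conditional mean at most $\varepsilon M$. The Azuma–Hoeffding inequality bounds their sum, and by 1) no block is omitted.

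3) By Chernoff bounds, all $|z_{t,i}|^2/n$ lie in $[1-\varepsilon,1+\varepsilon]$, and
$$\Bigl|\sum_{t\le\tau}N_t^*-c_\lambda\tau\Bigr|\le\varepsilon\tau,\qquad\sum_{t\le\tau}A_t^2\le2\lambda\tau.$$

Assume 1)–3). Define the *gain* of a mutant in step $t$ as its decrease in $g$ divided by $\sigma|\nabla g(x_{t-1})|$. By (6), for some $C'=C'(\lambda)$, the gain of mutant $i$ lies in
$$[\,N_{t,i}-\theta-C'\varepsilon,\ N_{t,i}-\rho\theta+C'\varepsilon\,].\tag{7}$$
So the selected gain never exceeds $N_t^*-\rho\theta+C'\varepsilon$. An undisturbed step selects the largest gain, which is at least $N_t^*-\theta-C'\varepsilon$. A disturbed step falls short of this bound by at most $2A_t$. By the Cauchy–Schwarz inequality, these losses total at most $2\sqrt{3\varepsilon\tau\cdot2\lambda\tau}=O(\sqrt\varepsilon\,\tau)$.

The absolute values of the selected gains sum to $O(\tau)$. Replacing $|\nabla g(x_{t-1})|$ by $G_0$ therefore changes the total decrease by $O(\varepsilon\tau\sigma G_0)$. For small $\varepsilon$, this proves (ii).

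In an undisturbed step, a mutant is successful exactly if its gain is positive. By (7), this is implied by $N_{t,i}>\theta+C'\varepsilon$, and it implies $N_{t,i}>\rho\theta-C'\varepsilon$. By Hoeffding's bound, the frequencies of these two events are within $\varepsilon$ of their probabilities, with probability $1-e^{-\Omega(n)}$. Disturbed steps change the fraction of successes by at most $3\varepsilon$. This proves (iii). $\square$

We can now prove the main result.

**Theorem 7.** *Let $\lambda\ge2$, $k\ge1$, $0<\bar\theta<\gamma<c_\lambda$, and $\varepsilon\in(0,1)$ be constants. There is a constant $\delta>0$ such that the following holds for the $(1,\lambda)$ ES with fixed $\sigma$ on every $f$ that is $(k,\gamma,\delta)$-tame for $\sigma$.*

*(a) Let $g$ be bounded below, let $G>0$, and let $\sigma=2\bar\theta G/(nL)$. Put*
$$B:=\frac{nL\,(g(x_0)-\inf g)}{2\bar\theta\,(c_\lambda-\bar\theta)\,G^2}.$$
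*With probability at least $1-(1+B)e^{-\Omega(n)}$, a point with $|\nabla g|<G$ is reached within $(1+\varepsilon)B$ steps.*

*(b) Let $g=\mathrm{SPHERE}$, $|x_0|=r_0\ge(1+\varepsilon)r_1$, and $\sigma=s/n$ with $0<s\le2\bar\theta r_1$. Put*
$$I:=\frac{r_0-r_1}{s\,c_\lambda}+\frac1{2c_\lambda^2}\ln\frac{2c_\lambda r_0-s}{2c_\lambda r_1-s}.$$
*With probability at least $1-(r_0/s)e^{-\Omega(n)}$, the first time $T$ with $|x_T|\le r_1$ satisfies $|T-nI|\le\varepsilon nI$.*

*Proof.* Apply Lemma 6 to consecutive phases, with a small $\eta$ satisfying $\bar\theta\le(1-\eta)\gamma$, and with $\alpha\le\eta$.

(a) A phase that starts with $|\nabla g|\ge G$ has $\theta\le\bar\theta$. If it is good, it decreases $g$ by at least
$$\tau\sigma G(c_\lambda-\bar\theta-\eta)\ge\tau\sigma G(c_\lambda-\bar\theta)/(1+\varepsilon).$$
A sequence of $\lfloor(1+\varepsilon)B/\tau\rfloor+1$ such phases would take $g$ below its infimum. A union bound over this many phases proves the claim.

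(b) At radius $r$ we have $\theta=s/(2r)$. For $r\ge(1-\eta)r_1$, where $\theta\le\gamma$, define
$$J(r):=n\int_{r_1}^r\frac{dy}{s\,(c_\lambda-s/(2y))}.$$
Then $J(r_0)=nI$. As a function of $r^2$, $J$ has the derivative $1/\bigl(2\sigma r(c_\lambda-s/(2r))\bigr)$. Terms $O(\eta)$ below hide only factors depending on $\lambda$ and $\gamma$.

Consider a good phase from radius $r>r_1$ to radius $r'$. By (i), all radii in it lie within $\eta r$ of $r$. By (ii) with $\rho=1$,
$$r^2-r'^2=2\tau\sigma r\bigl(c_\lambda-s/(2r)+O(\eta)\bigr).$$
The mean value theorem gives $J(r)-J(r')=(1+O(\eta))\tau$. Hence $O(r_0/(\alpha s))$ good phases suffice to reach $r_1$. With the claimed probability, all phases up to the one containing step $T$ are good.

By (i), that last phase starts at a radius $r_*\in(r_1,r_1/(1-\eta)]$. Both $J(r_*)$ and $\tau$ are $O(\eta)\,nr_1/s$, whereas $J(r_0)\ge\varepsilon nr_1/(sc_\lambda)$. Summing over the earlier phases gives $T=(1+O(\eta)/\varepsilon)\,nI$. It remains to choose $\eta$ small. $\square$

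The order of the bound in (a) is the one He (2026) obtains for the adaptive (1+1) ES on smooth functions without jumps. The progress rate $\sigma(c_\lambda-\theta)$ behind (b) is the classical one for SPHERE (cf. Beyer (2001)). What is new is that it survives the walls.

For instance, let $r_0,r_1,s$ be constants. By Proposition 4(c), a suitable constant times $n$ concentric cliffs of arbitrary heights change the runtime by at most an $O(\varepsilon)$-fraction. A fixed number of equally sparse families of hyperplanes may be added.

By Proposition 4(a), CLIFF is $(1,\gamma,\delta)$-tame for all $\gamma$, $\delta$, and $\sigma$. So Theorem 7(b) yields:

**Corollary 8.** *Let $\lambda\ge2$ and $\varepsilon>0$ be constants. Let the $(1,\lambda)$ ES minimize $\mathrm{CLIFF}_n^\Delta$ from $|x_0|=r_0\in[1.2,1.3]$ with $\sigma=s/n$, where $s$ lies in a fixed compact subset of $(0,\,1.2\,c_\lambda)$. Uniformly in $\Delta$, with probability $1-e^{-\Omega(n)}$, the number of steps until $|x_t|\le r_1:=0.6$ lies between $(1-\varepsilon)nI$ and $(1+\varepsilon)nI$.*

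Since $c_\lambda\to\infty$, this contains Theorem 6 of Jägersküpper and Storch (2006). It also shows that, contrary to a remark made there about SPHERE, two offspring suffice for linear time. For $\lambda=2$, $s=0.5$, and $r_0=1.2$, one gets $I\approx4.60$.

Neither the threshold for $s$ nor the order $\sigma$ of the spacing in Proposition 4(c) can be improved. The proof is in the appendix.

**Proposition 9.** *Let $\lambda\ge2$ and $s>0$ be constants, $\sigma=s/n$, and $|x_0|\ge1.2$. With probability $1-e^{-\Omega(n)}$, reaching $|x_t|\le0.6$ takes $e^{\Omega(n)}$ steps in each of the following cases:*

- *(a) $s>1.2\,c_\lambda$, and $f$ is any measurable function.*
- *(b) $f(x)=|x|$ for $|x|<0.7$, and $f(x)=|x|+1-\frac\sigma2\,\#\{j:R_j\le|x|\}$ otherwise, where $R_j:=0.7+j\sigma/4$ for integers $0\le j\le1.6/\sigma$.*

## 4 Extension to the 1/5-Rule

We consider the following form of success-based adaptation. The mutation strength is fixed during each phase of $\lceil\alpha n\rceil$ steps. If at least a $q$-fraction of the phase's mutants were successful, $\sigma$ is then replaced by $\min\{a\sigma,\sigma_{\max}\}$. Otherwise it is replaced by $\sigma/a$.

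Here $a>1$ and $0<q<1/2$. The cap $\sigma_{\max}$ is at least the initial mutation strength and may be infinite. Put $\theta_q:=\Phi^{-1}(1-q)$.

**Theorem 10.** *Let $\lambda\ge2$, $k$, $\kappa\ge1$, $a$, $q$, $\gamma$, and $0<\theta_{\rm lo}\le\theta_{\rm hi}<\gamma$ be constants with*
$$a\kappa\theta_q<\gamma<c_\lambda .$$
*There are $\delta,\alpha_0>0$ such that the following holds for every constant $\alpha\in(0,\alpha_0]$. Let $g$ satisfy (6) with $\rho=1/\kappa$, and let $f$ be $(k,\gamma,\delta)$-tame for all $\sigma\le\sigma_{\max}$. Assume that initially $\theta(x_0)\in[\theta_{\rm lo},\theta_{\rm hi}]$. Then for every $b\ge1$, with probability at least $1-b\,e^{-\Omega(n)}$, the distance from the minimizer of $g$ drops to a $2^{-b}$-fraction of its initial value within $O(bn)$ steps.*

*Proof.* Write $g^*:=\min g$. We use the standard consequence of (6) that
$$(2L/\kappa)(g-g^*)\le|\nabla g|^2\le2L(g-g^*).\tag{8}$$
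Fix $\theta^\circ\in(\kappa\theta_q,\gamma/a)$. Choose $\eta\le(c_\lambda-\gamma)/2$ so small that $a(1-\eta)\ge1$ and
$$\Phi(-\theta^\circ/\kappa)+\eta<q\le\Phi(-\theta_q/2)-\eta,\qquad\max\Bigl\{\theta_{\rm hi},\frac{a\theta^\circ}{1-\eta}\Bigr\}\le(1-\eta)\gamma=:\theta_+.$$
Take $\delta,\alpha_0$ from Lemma 6, and put $\theta_-:=\min\{\theta_{\rm lo}/\sqrt\kappa,\ \theta_q/(4a)\}$.

We show by induction that, as long as all phases are good, each phase starts with $\theta\in[\theta_-,\theta_+]$. Consider a good phase with such a $\theta$. By (ii) and (8), it decreases $g$ by at least
$$\tau\sigma|\nabla g|\,\frac{c_\lambda-\gamma}2\ \ge\ \frac{2\alpha\theta_-(c_\lambda-\gamma)}\kappa\,(g-g^*),\tag{9}$$
where $g$ and $\nabla g$ are evaluated at the start of the phase. Let $\theta'$ be the normalized mutation strength at the start of the next phase.

For the upper bound, suppose first that $\theta\ge\theta^\circ$. By (iii), $\sigma$ is reduced, so (i) gives $\theta'\le\theta/(a(1-\eta))\le\theta$. If $\theta<\theta^\circ$, then $\theta'\le a\theta^\circ/(1-\eta)\le\theta_+$.

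For the lower bound, $\theta>\theta_q/2$ implies $\theta'\ge\theta/(a(1+\eta))\ge\theta_q/(4a)$. If $\theta\le\theta_q/2$, then by (iii) the rule calls for an increase. If the cap does not apply, $\theta'\ge a\theta/(1+\eta)\ge\theta$. If it does, the new $\sigma$ is at least the initial one. As $g$ has decreased over every phase so far, (8) gives $|\nabla g|\le\sqrt\kappa\,|\nabla g(x_0)|$, and so $\theta'\ge\theta_{\rm lo}/\sqrt\kappa$. This completes the induction.

Lemma 6 therefore applies phase after phase. By (9), $O(b)$ good phases reduce $g-g^*$ to a $4^{-b}/\kappa$-fraction. By (6), this reduces the distance to a $2^{-b}$-fraction. A union bound over these phases finishes the proof. $\square$

For every $\lambda\ge2$ and every $\kappa$, the condition on the parameters holds once $q$ is close enough to $1/2$. For SPHERE and $q=1/5$, we have $\kappa=1$ and $\theta_q=0.8416\ldots<c_3=0.8462\ldots$. So the 1/5-rule with $a=1.005$ and sufficiently short phases is covered for all constant $\lambda\ge3$.

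In that case Proposition 4(d) applies without a cap. For polynomial $b$, the ES then achieves $b$ halvings in $O(bn)$ evaluations while crossing $\Theta(bn)$ cliffs of arbitrary heights. With a cap of order $1/n$, any fixed number of walls as in Proposition 4(b), with bounded $L_j$, may be added.

## Appendix

Below, $N$ denotes a standard normal variable.

**Proof of Proposition 1.** A mutation $z$ can change bit $j$ only if $|\langle\nu_j,z\rangle|\ge|y_{j,t}|-c_\lambda$. Since $\mathbb E[e^{4|N|}]\le2e^8$, some mutant changes this bit with probability at most $2\lambda e^{8+4c_\lambda}e^{-4|y_{j,t}|}$. Summing over $j$ proves the first claim.

The vectors $z_{t+1}$ and $z'$ differ only if some mutant changes a bit in $J$. Moreover, $\mathbb E[\langle v,z_{t+1}-z'\rangle^2]\le4\lambda|v|^2$. The Cauchy–Schwarz inequality gives the second claim. Deleting all walls gives the third. $\square$

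**Proof of Lemma 2.** Consider step $t$ of the unperturbed run, conditionally on its past. The probability that $|\langle\nu_j,w\rangle+b_j(t)|\le\zeta$ for some mutant $w$ and some $j$ is at most $\lambda k\zeta$. Outside this event, no perturbation changes a pattern.

Fix two mutants and two patterns $\pi,\pi'$. Write the two values of $-\langle u,\cdot\rangle$ as $V+D$ and $V-D$. Then $D\sim\mathcal N(0,1/2)$ is independent of $V$. Given $V$, the function
$$H(d):=h_{t,\pi}(V+d)-h_{t,\pi'}(V-d)$$
is strictly increasing. After any perturbation, the difference of the two values lies in $[H(D-\zeta),H(D+\zeta)]$.

The comparison is therefore strict and unchanged unless $H(D-\zeta)\le0\le H(D+\zeta)$. This condition confines $D$ to an interval of length at most $2\zeta$, which has probability at most $2\zeta$.

Take a union bound over all pairs of mutants, pairs of patterns, and steps. Outside the resulting event, the two runs agree by induction on $t$. $\square$

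**Proof of Proposition 4.** Fix $x$ with $\theta(x)\le\gamma$. A hyperplane has $\theta_j=0$. A level set of $g$ has $\theta_j=\theta\le\gamma$ and $\nu_j=-u$. So (T2) holds in (a), (c), and (d), where spheres are represented as level sets of $g$.

In (b), $d_j\le1/\delta$ implies $|\psi_j|\le(|\nabla\psi_j|+1)/n$. For $n\ge4$ this forces $|\nabla\psi_j|\ge3/5$. Hence $\theta_j\le\delta$, and (T2) holds.

It remains to bound each group's contribution to (T1) by its weight. A single wall contributes at most $1$. For a hyperplane, $d_j$ is its distance from $x$ divided by $\sigma$. For a sphere of radius $R$, put $r:=|x|$. Then $\sigma n\le2\gamma r$, and so
$$d_j=\frac{|r-R|(r+R)}{2\sigma r+2\sigma^2n}\ge\frac{|r-R|}{(2+4\gamma)\sigma}.$$
Let $K_0:=(2+4\gamma)(\ln2)/\delta$ and $K:=\max\{1,4\gamma\}K_0$. A family with spacing at least $K_0\sigma$ contributes at most $2\sum_{i\ge0}2^{-i}=4$. This settles (c).

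In (d), the spheres of radius at least $r/2$ have spacing at least $Kr/(2n)\ge K_0\sigma$, so they contribute at most $4$. All others have $d_j\ge n/(4\gamma(2+4\gamma))$. Together they contribute at most $e^{\sqrt n-\Omega(n)}\le1$. $\square$

**Calculations Used in Lemma 5.** Let $w\sim\mathcal N(0,tI)$ with $1\le t\le M$.

1) *Far walls.* Taylor's formula gives
$$|\psi_j(x_0+\sigma w)-\psi_j(x_0)|\le\sigma|\nabla\psi_j(x_0)|\,|\langle\nu_j,w\rangle|+\sigma^2nL_j\frac{|w|^2}{2n},$$
where $\nu_j$ is any unit vector if the gradient vanishes. So bit $j$ changes only if $|\langle\nu_j,w\rangle|\ge d_j$ or $|w|^2/(2n)\ge d_j$.

As $d_j\ge1$, the first event has probability at most $2e^{-d_j/(2M)}$. By Jensen's inequality, $\mathbb E[e^{\chi_n^2/(4n)}]\le\mathbb E[e^{N^2/4}]=\sqrt2$. So by Markov's inequality, the second event has probability at most $\sqrt2\,e^{-d_j/(2M)}$.

2) *The bounds (5).* The gradient of $\varphi_j$ vanishes at $0$ and is Lipschitz with constant $\ell:=\sigma L_j/|\nabla\psi_j(x_0)|=2\theta_j/n$. For a standard normal vector $z$ and any fixed $v$, this gives
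$$|\mathbb E[\varphi_j(v+z)]-\varphi_j(v)|\le\ell n/2=\theta_j.$$
Averaging over $v\sim\mathcal N(0,(t-1)I)$ proves the first bound.

The Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20) states that $\operatorname{Var}\phi(w)\le t\,\mathbb E|\nabla\phi(w)|^2$ for continuously differentiable $\phi$. Hence $\operatorname{Var}\varphi_j(w)\le t\cdot\ell^2tn=4\theta_j^2t^2/n$. The same calculation applies to $\varphi$, with $\theta(x_0)\le\gamma$ in place of $\theta_j$.

**Proof of Proposition 9.** The variables $N_{t,i}:=-\langle x_{t-1}/|x_{t-1}|,z_{t,i}\rangle$ are independent and standard normal. Put $N_t^*:=\max_iN_{t,i}$, and fix a small constant $\eta>0$.

For a small constant $c>0$, with probability $1-e^{-\Omega(n)}$, all $|z_{t,i}|^2/n$ with $t\le e^{cn}$ lie in $[1-\eta,2]$. Assume this. All these mutations then have length $O(1/\sqrt n)$.

In each case we find an interval $[r_-,r_+]\subset[0.6,1]$, a continuous strictly increasing function $\phi$, and i.i.d. variables $Y_t$ with positive mean and Gaussian tails such that
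$$|x_{t-1}|\in[r_-,r_+]\quad\Longrightarrow\quad\phi(|x_t|)-\phi(|x_{t-1}|)\ge\sigma Y_t.\tag{10}$$

In case (a), take $[0.6,\,0.6+\eta]$ and $\phi(r)=r^2/2$. Expanding $|x_t|^2$ gives (10) with
$$Y_t:=(1-\eta)s/2-0.6\,N_t^*-\eta|N_t^*|.$$
Its mean is positive for small $\eta$, because $s>1.2\,c_\lambda$.

In case (b), take $[0.8,1]$ and $\phi(r)=r$. All mutants then lie in the shell $0.7\le|x|\le1.1$, on which $f(x)+|x|$ varies by at most $\sigma/2$. So the selected radius is within $\sigma/2$ of the largest one. Mutant $i$ has radius at least $|x_{t-1}|-\sigma N_{t,i}$. Thus (10) holds with $Y_t:=\max_i(-N_{t,i})-1/2$, whose mean is at least $c_2-1/2>0$.

To reach radius $0.6$ within $e^{cn}$ steps, the search must cross $[r_-,r_+]$ in steps of length $o(1)$. By (10), some stretch of consecutive steps then has $\sum Y_t\le-\Omega(1)/\sigma=-\Omega(n)$.

There is a constant $\beta>0$ with $\mathbb E[e^{-\beta Y_t}]\le1$. Each fixed stretch therefore has this property with probability $e^{-\Omega(n)}$, with a constant independent of $c$. For small $c$, a union bound over the at most $e^{2cn}$ stretches completes the proof. $\square$
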